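# Best Interpolation in a Strip: Optimal Rates of Convergence for Hölder Continuous Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the interpolant of fixed data that has the least $L^2$ norm of the second derivative among those lying between two functions $e$ and $d$. Dontchev and Kolmanovsky proved, without a rate, that piecewise linear approximation of $e$ and $d$ gives a convergent method. We find the best worst-case rate attainable by any deterministic method that uses $N$ values of $e$ and $d$. The constraints range over a sufficiently large Hölder ball of order $0<r\le 2$ and stay a fixed distance from each other and from the data. In $W^{2,2}$ the optimal rate is $N^{-r/2}$, and a uniform grid attains it. In the uniform norm, and for the slopes at the data points, no grid fixed in advance does better. With adaptively chosen grids, however, the optimal rate for these two errors is $N^{-r}$ for $r>1$, $N^{-1}\log N$ for $r=1$, and $N^{-r/(2-r)}$ for $r<1$. Nothing is assumed about the set where the constraints are active.

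**Keywords:** constrained interpolation, splines, obstacle problems, adaptive methods, lower bounds

## 1. Introduction

Let $0=t_1<\dots<t_n=1$ and $y_1,\dots,y_n$ be given, and put $T=\{t_1,\dots,t_n\}$. By a theorem of Holladay [12], the natural cubic spline minimizes $\|f''\|_{L^2}$ among the interpolants of these data. Confining the graph to a strip leads to the problem

$$\|f''\|_{L^2}\to\min,\qquad f\in W^{2,2}[0,1],\quad f(t_i)=y_i,\quad e\le f\le d. \tag{1}$$

When $e$ and $d$ are linear between the data points, the solution is a cubic spline with a few additional knots, see Dontchev [7] and Andersson and Elfving [1]. The constraint $f\ge0$ was treated earlier by Opfer and Oberle [16].

Dontchev and Kolmanovsky [8] reduced the piecewise linear case to a convex minimization over the slopes $z=(f'(t_1),\dots,f'(t_n))$. For general continuous $e$ and $d$ they proposed to introduce a finer grid, replace the constraints by piecewise linear ones, and solve a finite-dimensional problem of the same kind. Their Theorem 4.1 gives convergence in $W^{2,2}$. It gives neither a rate nor a rule for choosing the grid.

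Our purpose is to determine how far this theorem can be improved, either by a good choice of the grid or by a different method. For $0<r\le1$, let $\|u\|_r$ be the larger of $\|u\|_\infty$ and the Hölder constant of $u$ of order $r$. For $1<r\le2$, put $\|u\|_r=\max\{\|u\|_\infty,\|u'\|_{r-1}\}$. Given $L,\gamma>0$, let $\mathcal K$ be the class of pairs $(e,d)$ with

$$\|e\|_r,\ \|d\|_r\le L,\qquad d-e\ge\gamma,\qquad e(t_i)+\gamma\le y_i\le d(t_i)-\gamma .$$

The last two requirements are a uniform version of condition (4) in [8].

A *method* evaluates $e$ and $d$ at no more than $N$ points and returns an arbitrary deterministic function of the values obtained. It is *nonadaptive* if the points are fixed in advance, and *adaptive* if each point may depend on the earlier values. Its error is the supremum of its errors over $\mathcal K$. Put

$$\omega_r(N)=\begin{cases}N^{-r},&1<r\le2,\\ N^{-1}\log N,& r=1,\\ N^{-r/(2-r)},&0<r<1.\end{cases}$$

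**Theorem 1.1.** *Fix the data, $r\in(0,2]$ and $\gamma>0$, and let $L$ be sufficiently large. For $N\ge2$, the least possible errors have the following orders, up to factors independent of $N$.*

| error measured for | nonadaptive | adaptive |
|---|---|---|
| $f$ in $W^{2,2}[0,1]$ | $N^{-r/2}$ | $N^{-r/2}$ |
| $f$ in $C[0,1]$ | $N^{-r/2}$ | $\omega_r(N)$ |
| $z$ in $\mathbf R^n$ | $N^{-r/2}$ | $\omega_r(N)$ |

*The upper bounds hold for every $L$. They are attained by solving the approximating problems of [8] on suitable grids.*

Thus the order of the method of [8] on a uniform grid cannot be improved in $W^{2,2}$. In the uniform norm it can always be improved, and for $r>1$ adaptation squares the error.

The upper bound $N^{-r/2}$ is derived in Section 2 by a standard energy argument of the kind used by Falk [9]. Our contribution consists of the adaptive method, described in Section 3 and analyzed in Section 4, and the lower bounds in Section 5.

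For obstacle problems of second order, pointwise error estimates follow from the maximum principle, see [15]. Problem (1) is of fourth order and has no such principle. For the related plate obstacle problem, energy estimates are given in [6] and an a posteriori analysis in [5]. Gaddam [10, Section 6.3] notes the gap between the order proved for plates in the uniform norm and the order observed. These papers concern particular finite element methods. We know of no earlier lower bound for (1) that applies to all methods, and of no earlier adaptive method with the rate $\omega_r$.

Two classical facts about splines lie behind our proofs. Cubic spline interpolation is not bounded in $C[0,1]$ uniformly over all meshes [14], and our first example exploits a related effect. Also, the slopes of a cubic spline that vanishes at its knots grow geometrically in one direction (Birkhoff and de Boor [3], see also [4]). Section 4 develops a nonlinear, perturbed form of that argument.

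The model of computation, and the device of hiding a bump between the evaluation points, are standard in information-based complexity [13]. For linear problems on convex symmetric classes, adaptation does not improve the order of deterministic methods [2, 11]. The gain in Theorem 1.1 comes from the nonlinearity of (1).

## 2. Perturbation of the constraints

Throughout, $c$ and $C$ denote positive constants that depend only on the data, $r$, $L$ and $\gamma$. A *cutoff* for an interval of length $h$ is a smooth function with values in $[0,1]$, supported inside the interval, whose $k$th derivative is $O(h^{-k})$.

Fix $(e,d)\in\mathcal K$ and let $f$ be the solution of (1). Let $\delta\ge0$ be a number or a function. A *perturbation of size* $\delta$ is a pair $(\tilde e,\tilde d)$ such that $\tilde e$ is upper semicontinuous, $\tilde d$ is lower semicontinuous, and $|\tilde e-e|,|\tilde d-d|\le\delta$ pointwise. Let $S(\delta)$ be the set of solutions of (1) for all such pairs.

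**Lemma 2.1.** *There are constants $\delta_0,h_0,M>0$, independent of $(e,d)\in\mathcal K$, with the following properties. For a perturbation of constant size $\delta\le\delta_0$, problem (1) has a unique solution $u$. It satisfies $u\in C^2[0,1]$ and $u''(0)=u''(1)=0$, and the restriction $\mu_u$ of $u^{(4)}$ to $[0,1]\setminus T$ is a measure. Moreover:*

*(a) The positive and negative parts of $\mu_u$ are carried by $\{u=\tilde e\}$ and $\{u=\tilde d\}$, respectively, and $|\mu_u|([0,1])\le M$.*

*(b) $\|u-f\|_{W^{2,2}}+\|u'-f'\|_\infty\le M\delta^{1/2}$.*

*(c) There are sets $K_+$ and $K_-$, independent of the perturbation, such that $\{u=\tilde e\}\subset K_+$ and $\{u=\tilde d\}\subset K_-$. The sets $K_+,K_-,\{t_1\},\dots,\{t_n\}$ are at mutual distances greater than $2h_0$.*

**Proof:** The constraints in $\mathcal K$ are uniformly bounded and equicontinuous. Mollify $(e+d)/2$ and blend the result with the constants $y_i$ near the points $t_i$. This gives an interpolant $\psi$ with $\|\psi''\|_{L^2}\le C$ and $e+\gamma/4\le\psi\le d-\gamma/4$. Take $\delta_0\le\gamma/8$. The feasible set is then nonempty, closed and convex, so $u$ exists and is unique. Also $\|u''\|_{L^2}+\|u'\|_\infty\le C$.

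One-sided variations show that, off $T$, we have $u^{(4)}\ge0$ on the open set $\{u<\tilde d\}$ and $u^{(4)}\le0$ on the open set $\{u>\tilde e\}$. Near $T$ both constraints are inactive. Hence $\mu_u$ is a finite measure with the signs stated in (a), and

$$\int_0^1u''v''\,dt=\int v\,d\mu_u\quad\text{for all } v\in W^{2,2}\text{ vanishing on }T. \tag{2}$$

This is the multiplier rule of [7]. It implies that $u'''$ has bounded variation and that $u''(0)=u''(1)=0$. Taking $v=\psi-u$ gives $(\gamma/8)|\mu_u|([0,1])\le C$, which completes (a).

Let $w=u-f$. Then $w\le\delta$ where $u=\tilde e$ or $f=d$, and $w\ge-\delta$ where $u=\tilde d$ or $f=e$. Therefore

$$\|w''\|_{L^2}^2=\int w\,d(\mu_u-\mu_f)\le C\delta .$$

Since $w(0)=w(1)=0$, this proves (b).

Put $K_+=\{f-e\le\gamma/4\}$ and $K_-=\{d-f\le\gamma/4\}$. For small $\delta_0$, the inclusions in (c) follow from (b). We have $f-e\ge3\gamma/4$ on $K_-\cup T$ and $d-f\ge\gamma$ on $T$. Equicontinuity now gives $h_0$. $\square$

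The approximating problem (10) of [8] is problem (1) with piecewise linear constraints, tightened by a small margin at the grid points outside $T$. Such constraints are semicontinuous, so the lemma applies to them. Linear interpolation on a cell of length $\ell$ has error at most $L\ell^r$. Hence (b) gives the following result.

**Corollary 2.2.** *Take a grid of $N$ points consisting of a uniform grid and $T$, and a margin at most $N^{-r}$. For large $N$, the method of [8] with the piecewise linear interpolants of $e$ and $d$ has error $O(N^{-r/2})$ in all three senses of Theorem 1.1.*

We shall also need to compare multipliers. Let $u,v\in S(\delta_0)$, let $U\subset[0,1]$ be an interval of length at most $2h_0$, and let $\varphi$ be smooth and supported inside $U$. Then

$$\Big|\int\varphi\,d|\mu_u|-\int\varphi\,d|\mu_v|\Big|\le\|\varphi'''\|_{L^1}\max_U|u'-v'|. \tag{3}$$

Indeed, by (c), either both measures vanish on $U$, or $U$ misses $T$ and they have a common sign there. In the second case one integrates by parts.

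## 3. An adaptive method

The method concentrates its evaluations near certain centers of mass of the multiplier computed at the previous stage. It uses constants $A$, $B$ and $\eta$, which are fixed in Section 4.

Put $\varepsilon_j=2^{-j}h_0$. Stage $j$ has a partition $\mathcal P_j$ of $[0,1]$ into closed intervals, a tolerance function $\Delta_j>0$, a grid, and an approximate solution $g_j$. Each partition refines the previous one. The partitions serve only to define the tolerances and are different from the grids.

For $I,I'\in\mathcal P_j$, let $\operatorname{ind}(I,I')$ be the absolute difference of their positions in the partition. Define

$$P_j(I)=\min_{I'\in\mathcal P_j}\ \theta^{\operatorname{ind}(I,I')}\,\frac{\varepsilon_j}{|I'|},\qquad\theta=1.01 .$$

This number will bound the error of the derivative on $I$. The values of $P_j$ on adjacent intervals differ by a factor of at most $\theta$, and

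$$\varepsilon_j\le P_j(I)\le\frac{\varepsilon_j}{|I|},\qquad \sum_I\frac{\varepsilon_j}{P_j(I)}\le\sum_{I,I'}\theta^{-\operatorname{ind}(I,I')}|I'|\le C. \tag{4}$$

Refinement cannot increase lengths or decrease differences of positions. Hence

$$P_j(I^\circ)\le2P_{j+1}(I)\quad\text{if } I\in\mathcal P_{j+1},\ I\subset I^\circ\in\mathcal P_j. \tag{5}$$

We start with $\mathcal P_0=\{[t_i,t_{i+1}]\}$ and $\Delta_0=\min\{\delta_0,(\varepsilon_0/M)^2\}$. Stage $j$ consists of three steps.

1. *Solve.* Start from the dyadic cells of the previous stage, or from $[0,1]$ if $j=0$. Bisect until every cell $Q$ satisfies $2L|Q|^r\le\min_Q\Delta_j$. Evaluate $e$ and $d$ at the ends of the cells and on $T$, and interpolate linearly. Let $g_j$ solve the resulting approximating problem of [8], with a margin at most $\frac12\min_{i\le j}\min\Delta_i$. Then
$$g_j\in S_j:=S(\min\{\Delta_0,\dots,\Delta_j\}).$$

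2. *Refine the partition.* For a closed interval $J$, let $J^*$ be the concentric interval of half its length. Call $J\subset I^\circ\in\mathcal P_j$ *heavy* if
$$|J|\le h_0\quad\text{and}\quad |J|^2\,|\mu_{g_j}|(J^*)\ge A\,P_j(I^\circ).$$
In each $I^\circ$ choose as many nonoverlapping heavy intervals as possible. If there are two or more, cut $I^\circ$ into pieces containing one each. This defines $\mathcal P_{j+1}$. By maximality, any two heavy intervals contained in the same $I\in\mathcal P_{j+1}$ intersect. They therefore all have a common point $c_I$. If there are none, $c_I$ is any point of $I$.

3. *Choose the next tolerance.* Let $I\in\mathcal P_{j+1}$, and let $\xi$ be $c_I$ or an end of $I$. Let $U(\xi)$ be the largest interval $(\xi-\ell,\xi+\ell)$ with $\ell\le h_0$ and
$$\min_{\zeta\in\mathbf R}\int_{U(\xi)}(t-\zeta)^2\,d|\mu_{g_j}|\le B\,P_{j+1}(I). \tag{6}$$
Let $\zeta(\xi)$ be the minimizer, that is, the center of mass. If the mass is zero, put $\zeta(\xi)=\xi$. For $t\in I$, let $\rho(t)$ be the distance from $t$ to the nearest of the six points $\xi$, $\zeta(\xi)$. Put
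$$\Delta_{j+1}(t)=\eta\big(\varepsilon_{j+1}^2+P_{j+1}(I)\rho(t)\big),\qquad t\in I.$$
This function is continuous, because $\rho$ vanishes at the ends of $I$.

**Lemma 3.1.** *Every $I\in\mathcal P_j$ has length at least $c\,\varepsilon_j$, with $c$ independent of $\eta$. For fixed $\eta$ and $\varepsilon=\varepsilon_j$, the number of evaluation points used through stage $j$ is at most a constant times*

$$\varepsilon^{-1/r}\ \ (r>1),\qquad \varepsilon^{-1}\log(1/\varepsilon)\ \ (r=1),\qquad \varepsilon^{1-2/r}\ \ (r<1). \tag{7}$$

**Proof:** Each $I\in\mathcal P_j$ either belongs to $\mathcal P_0$ or contains an interval $J$ that was heavy at an earlier stage. In the latter case $M|J|^2\ge A\varepsilon_j$. This proves the first assertion.

If there are $k$ nonoverlapping heavy intervals at stage $i$, Hölder's inequality gives

$$k(A\varepsilon_i)^{1/3}\le\sum|J|^{2/3}|\mu_{g_i}|(J^*)^{1/3}\le M^{1/3}.$$

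Summing over the stages, we find that $\mathcal P_j$ has at most $C\varepsilon^{-1/3}$ members.

Stage $0$ uses a bounded number of points. We count the bisections at a stage $j\ge1$. There are at most $2\varepsilon^{-1/r}$ dyadic cells of length at least $\varepsilon^{1/r}$. A cell of smaller length $\ell$ is bisected only if it meets the set $\{\Delta_j<2L\ell^r\}$. This set is empty for $\ell<c\,\varepsilon^{2/r}$. Otherwise it consists of at most $C\varepsilon^{-1/3}$ intervals, whose total length is at most $C\ell^r/\varepsilon$ by (4). The number of bisections is therefore at most

$$2\varepsilon^{-1/r}+C\sum_{\ell}\big(\ell^{r-1}\varepsilon^{-1}+\varepsilon^{-1/3}\big),$$

where $\ell$ runs over the powers of two in $[c\,\varepsilon^{2/r},\varepsilon^{1/r}]$. Since $r\le2$, this is bounded by a constant times (7). The bounds grow geometrically with $j$, so their sum over the stages has the same order. $\square$

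## 4. Convergence of the method

**Theorem 4.1.** *The constants $A$, $B$ and $\eta$ can be chosen, independently of $(e,d)\in\mathcal K$, so that every $u\in S_j$ satisfies*

$$|u'-f'|\le P_j(I)\quad\text{on each } I\in\mathcal P_j, \tag{8}$$

*and also $\|u-f\|_\infty\le2\varepsilon_j$ if $j\ge1$.*

The idea is as follows. If (8) fails, the error crosses the tolerance band somewhere with an almost maximal slope. This forces the multipliers to concentrate near the crossing. The crossing is then close to one of the six marked points, where the band is too narrow for it to occur.

**Proof:** For $j=0$, (8) follows from Lemma 2.1(b). Assume (8) through stage $j$, and let $u\in S_{j+1}$. Write

$$\varepsilon=\varepsilon_{j+1},\quad P=P_{j+1},\quad g=g_j,\quad w=u-f,\quad \nu=|\mu_u|+|\mu_f| .$$

The constants $A$ and $B$ will be absolute. After them we choose a large auxiliary constant $R$, and finally a small $\eta$. In this proof $c$ and $C$ do not depend on $j$, $R$ or $\eta$.

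*Step 1. Excursions.* For $t\in I\in\mathcal P_{j+1}$ put

$$\delta(t)=\eta\big(\varepsilon^2\min\{1,\operatorname{dist}(t,T)/h_0\}+P(I)\rho(t)\big).$$

Then $\delta=0$ on $T$, $\delta=\Delta_{j+1}$ on $K_\pm$, and $|\delta'|\le2\eta P(I)$ a.e. on $I$. Call the components of $\{w>\delta\}$ and $\{w<-\delta\}$ *positive* and *negative excursions*. They are open intervals that miss $T$.

On a positive excursion neither $u=\tilde e$ nor $f=d$ can occur. On a negative one neither $u=\tilde d$ nor $f=e$ can occur. Hence

$$w^{(4)}=-\nu\ \text{ on positive excursions},\qquad w^{(4)}=\nu\ \text{ on negative excursions}. \tag{9}$$

Everywhere off $T$ we have $|w^{(4)}|\le\nu$. These properties are preserved if we change the sign of $w$ or reflect $t$.

We claim that no $I\in\mathcal P_{j+1}$ lies in an excursion. This is clear if $I\in\mathcal P_0$. Otherwise $I$ contains an interval $J\subset I^\circ\in\mathcal P_i$ that was heavy at a stage $i\le j$. Take a cutoff $\varphi$ for $J$ that equals $1$ on $J^*$ and has $\|\varphi'''\|_{L^1}\le C_0|J|^{-2}$, with $C_0$ absolute. If $J$ lies in an excursion, then (9) and the induction hypothesis give

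$$\int\varphi\,d|\mu_f|\le\int\varphi\,d\nu=\Big|\int\varphi'''w'\,dt\Big|\le C_0P_i(I^\circ)|J|^{-2}.$$

By (3), $|J|^2|\mu_{g_i}|(J^*)\le2C_0P_i(I^\circ)$. We fix $A=3C_0$, so this contradicts heaviness, and the claim follows.

Thus each $I$ contains a point where $|w|\le\delta\le2\eta\varepsilon\le\varepsilon$. By (4), the bound $\|w\|_\infty\le2\varepsilon$ will follow once (8) is proved for $j+1$.

*Step 2. A point of almost maximal slope.* Suppose that (8) fails for $j+1$. Choose $I_*\in\mathcal P_{j+1}$ and $t_*\in I_*$ that maximize $|w'(t_*)|/P(I_*)$. The maximum exceeds $1$, and it is at most $2$ by (5). Put $p_*=|w'(t_*)|$.

We claim that $I_*$ or an adjacent interval contains a point $x$ with

$$|w(x)|\le\delta(x),\qquad p:=|w'(x)|\ge(1-6\eta)p_* .$$

If $t_*$ is in no excursion, take $x=t_*$. Otherwise, by Step 1, its excursion is covered by $I_*$ and one neighbor. If the maximum $q\ge p_*$ of $|w'|$ on the closure of the excursion is attained at an end, take that end.

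Suppose instead that it is attained at an interior point $\alpha$. By symmetry, assume that the excursion is positive and $w'(\alpha)=q$, and let $x$ be its right end. On the excursion $w''$ is concave. It vanishes at $\alpha$ and has a nonpositive right derivative there. So $w'$ is concave on $[\alpha,x]$, and

$$\frac{q+w'(x)}2\le\frac{w(x)-w(\alpha)}{x-\alpha}\le\frac{\delta(x)-\delta(\alpha)}{x-\alpha}\le3\eta p_* .$$

This proves the claim.

Let $I$ be the interval just found that contains $x$. Changing the sign of $w$ if necessary, assume $w'(x)=p$. Let $\Omega$ be the union of the intervals $I'$ with $\operatorname{ind}(I',I_*)\le4$. For small $\eta$,

$$|w'|\le1.1p\ \text{ and }\ |\delta'|\le4\eta p\ \text{ on }\Omega,\qquad p/3\le P(I')\le2p\ \text{ for } I'\subset\Omega. \tag{10}$$

By Step 1, every excursion with an end in $I$ or in a neighbor of $I$ lies in $\Omega$.

Put $\sigma=2|\mu_g|$. From (3), (5) and the induction hypothesis,

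$$\Big|\int\varphi\,d\sigma-\int\varphi\,d\nu\Big|\le Cp\,\|\varphi'''\|_{L^1} \tag{11}$$

for smooth $\varphi$ supported inside a subinterval of $\Omega$ of length at most $2h_0$. By (5) and (10), an interval $J\subset I$ with $|J|\le h_0$ is heavy at stage $j$ as soon as

$$|J|^2\sigma(J^*)\ge8Ap. \tag{12}$$

*Step 3. Estimates on one excursion.* Let $(\alpha,\alpha+H)\subset\Omega$ be a positive excursion with $w'(\alpha)\ge0.9p$, and write $\tau=t-\alpha$. We show that, with an absolute $C$,

$$-w''(\alpha)\ge\frac pH+\frac14\int_{0<\tau\le H/2}\tau\,d\nu,\qquad \int_{0<\tau\le H/2}\tau^2\,d\nu\le Cp,\qquad w'''(\alpha+)\ge-\frac{Cp}{H^2}. \tag{13}$$

Integrating (9) by parts against $k_1=\tau(H-\tau)^2/H^2$ gives

$$-w''(\alpha)=\int k_1\,d\nu+\frac{4w'(\alpha)+2w'(\alpha+H)}H-\frac{6\,(\delta(\alpha+H)-\delta(\alpha))}{H^2}.$$

By (10), the last two terms together are at least $(3.6-2.2-24\eta)p/H\ge p/H$. This proves the first estimate.

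Now take $k_2=\tau^2(H-\tau)^2/H^2$. Three integrations by parts give $\int k_2\,d\nu\le C\max|w'|$, which proves the second estimate. Finally, $|\int k_2w'''\,dt|=|\int k_2''w'\,dt|\le CpH$ and $\int k_2\,dt=H^3/30$. Since $w'''$ is nonincreasing on the excursion, the third estimate follows.

Applying (13) to $-w(-t)$ gives the corresponding estimates at the right end of a negative excursion. There $w''$ takes the place of $-w''$.

*Step 4. The width of the crossing.* First, $x\notin T$. Otherwise $w(x)=\delta(x)=0$, and $w'(x)$ exceeds the bound for $|\delta'|$. If $x<1$, a positive excursion begins at $x$, and (13) gives $w''(x)<0$. If $x>0$, a negative excursion ends at $x$, and $w''(x)>0$. This is impossible, since $w''$ is continuous and $w''(0)=w''(1)=0$.

Hence $s:=3\delta(x)/p$ is positive. Since $\varepsilon\le P(I)\le2p$,

$$s\le C\eta\big(\min\{\varepsilon,\operatorname{dist}(x,T)\}+\rho(x)\big)\le C\eta\,\big(p+\rho(x)\big). \tag{14}$$

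We shall prove that

$$p+\rho(x)\le C_R\,s, \tag{15}$$

with $C_R$ independent of $\eta$ and $j$. For small $\eta$ this contradicts (14) and completes the induction.

Let $V=[x-100Rs,\,x+100Rs]$. Recall that $\rho(x)$ is at most the distance from $x$ to the ends of $I$, and that all intervals of the partition have length at least $c\varepsilon$. So for small $\eta$, (14) shows that $V$ misses $T$, has length at most $h_0$, and lies in the union of $I$ and its neighbors.

*Step 5. The case $(Rs)^2\nu(V)\ge10^{-6}p$.* Since $\nu(V)\le2M$ and $Rs\le1$, we have $p\le C_Rs$.

Let $J=[x-Ks,x+Ks]$, where $K\ge400R$ is to be chosen. If $J\not\subset I$, then $\rho(x)\le Ks$. Suppose $J\subset I$. For small $\eta$ we have $|J|\le h_0$. Apply (11) to a cutoff for $J^*$ that equals $1$ on $V$. This gives

$$|J|^2\sigma(J^*)\ge4\cdot10^{-6}(K/R)^2p-Cp .$$

Fix $K$ as a large multiple of $R$, so that (12) holds. Then $J$ is heavy and contains $c_I$. Again $\rho(x)\le Ks$, and (15) follows.

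*Step 6. The case $(Rs)^2\nu(V)<10^{-6}p$: concentration of $\nu$.* On $V$, the function $w'$ differs by at most $0.005p$ from its quadratic Taylor polynomial at $x$, formed with $w'''(x+)$. By (10) and Markov's inequality, the derivative of this polynomial is at most $0.045p/(Rs)$ in absolute value on $V$. Hence

$$w'\ge0.9p\quad\text{on }[x-Rs,\,x+Rs].$$

Since $ps=3\delta(x)$, a positive excursion begins at a point $x_+\in[x,x+s]$, and a negative excursion ends at a point $x_-\in[x-s,x]$. Their lengths $H_+$ and $H_-$ are at least $(R-1)s$. Put

$$h=\min\{H_+/2,\ H_-/2,\ h_0\},\qquad U=[x-h,x+h],\qquad m=\nu(U).$$

Then $h\ge Rs/4$ and $[x_-,x_+]\subset U\subset\Omega$.

The third estimate in (13) gives $w'''\ge-CpH_+^{-2}-m$ a.e. on $(x_-,x_+)$. Let $\tau=\operatorname{dist}(t,[x_-,x_+])$. The first estimate in (13), used on both excursions, yields

$$\frac p{H_+}+\frac p{H_-}+\frac14\int_U\tau\,d\nu\le w''(x_-)-w''(x_+)\le2sm+\frac{2Cps}{H_+^2}.$$

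For large $R$ the last term is at most $p/(2H_+)$ and can be absorbed on the left. Since $H_+\le1$ and $|t-x|\le\tau+s$, we obtain the first two of the estimates

$$\frac ph\le Csm,\qquad\int_U|t-x|\,d\nu\le9sm,\qquad\int_U(t-x)^2\,d\nu\le Cp. \tag{16}$$

The third holds with an absolute constant. It follows from the bound on $\nu(V)$ where $|t-x|\le2s$, and from (13) elsewhere.

In particular $p\le Cs$, because $m\le2M$ and $h\le1$. It remains to bound $\rho(x)$.

*Step 7. Location of the center of mass.* Apply (11) to $(t-x)^2$ times a cutoff for $U$ that equals $1$ on $U^*$. With (16) and (10), this gives

$$\int_{|t-x|\le h/2}(t-x)^2\,d|\mu_g|\le B\,P(I) \tag{17}$$

for an absolute constant $B$. This is our choice of $B$.

Let $\chi$ be a cutoff for $[x-h/16,x+h/16]$ that equals $1$ for $|t-x|\le h/32$, and put $m'=\int\chi\,d\sigma$. By (11) and (16),

$$m'\ge m-Cp/h^2\ge m(1-Cs/h)\ge m/2$$

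for large $R$. The same two estimates now give

$$\frac ph\le Csm',\qquad\Big|\int(t-x)\chi\,d\sigma\Big|\le9sm+\frac{Cp}h\le Csm'. \tag{18}$$

For $J=[x-h/8,x+h/8]$ we have $|J|^2\sigma(J^*)\ge h^2m'/16\ge cRp$. So (12) holds for large $R$. Either $J$ contains an end of $I$, or it is a heavy subinterval of $I$ and contains $c_I$. In both cases one of the three points $\xi$ associated with $I$ satisfies $|\xi-x|\le h/8$.

By (17), $U(\xi)$ contains $(\xi-h/4,\xi+h/4)$, and hence the support of $\chi$. Let $\zeta=\zeta(\xi)$. From (6), (17) and (18),

$$|x-\zeta|^2m'\le2\int(t-x)^2\chi\,d\sigma+2\int(t-\zeta)^2\chi\,d\sigma\le Cp\le Csh\,m' .$$

For large $R$ this gives $|x-\zeta|\le h/64$. Thus $|t-\zeta|\ge h/64$ wherever $\chi(t)\ne1$. Since $\zeta$ is the center of mass of $\sigma$ on $U(\xi)$,

$$\Big|\int(t-\zeta)\chi\,d\sigma\Big|=\Big|\int_{U(\xi)}(t-\zeta)(1-\chi)\,d\sigma\Big|\le\frac{64}h\int_{U(\xi)}(t-\zeta)^2\,d\sigma\le\frac{Cp}h\le Csm' .$$

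Comparing this with (18), we get $|x-\zeta|\,m'\le Csm'$. Hence $\rho(x)\le|x-\zeta|\le Cs$. This proves (15) and the theorem. $\square$

**Corollary 4.2.** *The method of Section 3 attains the error $O(\omega_r(N))$, both in $C[0,1]$ and for the slopes $z$.*

**Proof:** Stop at the last stage for which the bound in Lemma 3.1 does not exceed $N$. Then $\|g_j-f\|_\infty\le2\varepsilon_j\le C\omega_r(N)$. By Lemma 2.1(c), $g_j-f$ is a cubic polynomial on an interval of length $h_0$ adjacent to each $t_i$. Hence $|g_j'(t_i)-f'(t_i)|\le C\|g_j-f\|_\infty$. Bounded values of $N$ affect only the constant. $\square$

**Remark 4.1.** We count only evaluations of $e$ and $d$, and we assume that the finite-dimensional problems are solved exactly. The method requires $O(\log N)$ such problems. It uses $r$, $L$ and $\gamma$, and we have not tried to optimize its constants.

## 5. Examples and lower bounds

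If two pairs in $\mathcal K$ agree at all the points that a method evaluates for one of them, the method returns the same answer for both. Its error is then at least half the distance between the two solutions. We now construct such pairs.

Let $a=t_2/3$ and $b=2t_2/3$. Take $x\in[a,b]$ and a nonnegative measure $\mu$ on $[x,b]$ of mass at most one. Let $F$ be the interpolant that minimizes $\frac12\|F''\|_{L^2}^2-\int F\,d\mu$. Then $\|F''\|_{L^2}\le C$, and on each data interval $F''$ is within $1$ of a linear function. So $F$ is bounded in $C^2[0,1]$, independently of $\mu$. For $w$ vanishing on $T$,

$$\tfrac12\|F''+w''\|_{L^2}^2-\tfrac12\|F''\|_{L^2}^2=\int w\,d\mu+\tfrac12\|w''\|_{L^2}^2=:E(w).$$

Put

$$e(t)=F(t)-\kappa\operatorname{dist}(t,[x,b])^2,\qquad d=F+2\gamma,\qquad\kappa=\max\{1,\gamma/a^2\}. \tag{19}$$

Since $e=F$ on the support of $\mu$, the solution of (1) is $F$.

Let $\beta$ be supported in $[x,b]$, with $0\le\beta\le\gamma$ and $\|\beta\|_r\le1$. If $L$ is large enough, depending only on the data, $r$ and $\gamma$, both $(e,d)$ and $(e+\beta,d)$ belong to $\mathcal K$. The solution for the second pair is $F+w$, where $w$ minimizes $E$ subject to

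$$w=0\ \text{ on }T,\qquad \beta-\kappa\operatorname{dist}(\cdot,[x,b])^2\le w\le2\gamma . \tag{20}$$

By scaling, every open interval $G\subset[x,b]$ supports a smooth bump of any height up to $c|G|^r$, with $\|\cdot\|_r$-norm at most $1/2$. A sum of such bumps with disjoint supports is an admissible $\beta$.

**Example 5.1.** Let $\mu$ be the unit mass at $x$. The solution then behaves like a lever resting on the point $x$. A low bump near $x$ turns it through a comparatively large angle, as the next lemma shows.

**Lemma 5.1.** *There are constants $c_1>0$ and $0<\ell_0\le(b-a)/4$ with the following property. In Example 5.1, let $0<\ell\le\ell_0$, $x+2\ell\le b$ and $0<p\le c_1\ell$. If $\beta$ is supported in $[x+\ell,x+2\ell]$ and $\max\beta=p\ell$, then*

$$\|w\|_\infty\ge cp,\qquad|w'(0)|\ge p/16 .$$

**Proof:** Let $\chi$ be a fixed cutoff for $[0,t_2]$ that equals $1$ on $[a,b]$. Since $p(t-x)+p^2\ge-(t-x)^2$, the function $w_0=\chi\cdot(p(t-x)+p^2)$ satisfies (20) for small $p$. Hence $E(w)\le E(w_0)\le Cp^2$, and so

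$$0\le w(x)\le Cp^2,\qquad\|w''\|_{L^2}\le Cp,\qquad\|w\|_\infty\le Cp .$$

For small $c_1$ we have $w(x)\le p\ell/2$, whereas $w\ge p\ell$ somewhere in $[x+\ell,x+2\ell]$. Thus $w'(\xi)\ge p/4$ for some $\xi\in[x,x+2\ell]$. Moreover, $|w'(t)-w'(\xi)|\le Cp|t-\xi|^{1/2}$. If $\ell_0$ is a sufficiently small constant, it follows that $w'\ge p/8$ on $[\bar x,x]$, where $\bar x=x-\ell_0>0$. This proves the first bound.

Now decrease $c_1$ so that $w(\bar x)\le Cp^2-p\ell_0/8\le0$ and $\|w\|_\infty<\min\{\ell_0^2,2\gamma\}$. Then no constraint is active on $[0,\bar x]$. There $w$ is a cubic with $w(0)=w''(0)=0$, and therefore

$$2w'(0)=3w(\bar x)/\bar x-w'(\bar x)\le-p/8 .\qquad\square$$

**Theorem 5.2.** *Let $L$ be sufficiently large. In $C[0,1]$, and also for the slopes $z$, every nonadaptive method has error at least $cN^{-r/2}$, and every adaptive method has error at least $c\,\omega_r(N)$.*

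**Proof:** Suppose that an open interval $G\subset(x+\ell,x+2\ell)$ contains no evaluation point. Placing a bump in $G$ and applying Lemma 5.1, we see that the error is at least

$$c\min\{\ell,\ |G|^r/\ell\}. \tag{21}$$

For a nonadaptive method, let $x_0=(a+b)/2$. There is an interval $G\subset[x_0,x_0+\ell_0]$ of length $\ell_0/(N+1)$ without evaluation points. Put $\ell=\ell_0(N+1)^{-r/2}\ge|G|$ and $x=\inf G-\ell$. Then (21) is at least $cN^{-r/2}$.

For an adaptive method, put $x=a$ and run the method on the pair (19). If $(a+\ell,a+2\ell)$ contains $k$ evaluation points, we can take $|G|=\ell/(k+1)$. Then (21) becomes

$$c\min\{\ell,\ \ell^{r-1}(k+1)^{-r}\}.$$

For $r>1$ take $\ell=\ell_0$, and for $r<1$ take $\ell=\ell_0N^{-r/(2-r)}$. In both cases $k\le N$ gives the bound $c\,\omega_r(N)$.

For $r=1$ consider $\ell=2^{-i}\ell_0$ with $0\le i\le\frac12\log_2N$. The intervals $(a+\ell,a+2\ell)$ are disjoint, so one of them has $k\le2N/\log_2N$. Since $\ell\ge\ell_0N^{-1/2}$, the error is at least $cN^{-1}\log N$. $\square$

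**Example 5.2.** Let $x=a$, and let $\mu$ be Lebesgue measure on $[a,b]$. The solution now presses evenly on a whole interval. For this example the location of the evaluation points does not affect the lower bound in $W^{2,2}$.

**Theorem 5.3.** *Let $L$ be sufficiently large. Every adaptive method has error at least $cN^{-r/2}$ in $W^{2,2}[0,1]$.*

**Proof:** The least possible error does not increase with $N$, so we may assume that $N$ is large. Run the method on Example 5.2. Let $\delta=cN^{-r}$ be an admissible height for a bump on an interval of length $(b-a)/(3N)$. Divide $[a,b]$ into $k$ equal cells of length $\ell\in[K\delta^{1/4},2K\delta^{1/4}]$, where the constant $K\ge4$ is chosen below. For large $N$ we have $k\le N$ and $(b-a)/(3N)\le\delta^{1/4}$.

At least half of the cells have no more than $2N/k$ evaluation points in their interior. Each such cell contains an open interval of length $(b-a)/(3N)$ without evaluation points. Place a bump of height $\delta$ there, with its maximum at $x_i$. Let $\beta$ be the sum of these bumps.

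Let $\varphi$ be a cutoff for $[-2,2]$ that equals $1$ on $[-1,1]$. For large $N$, the function

$$w_0(t)=\delta\sum_i\varphi\big((t-x_i)/\delta^{1/4}\big)$$

satisfies (20), and at most two of its terms are nonzero at any point. Hence

$$\int_a^bw\,dt\le E(w)\le E(w_0)\le Ck\delta^{5/4}\le C\delta/K,$$

with $C$ independent of $K$. Fix $K$ so that the right side is at most $\delta(b-a)/16$. Since $w\ge0$ on $[a,b]$, the mean of $w$ exceeds $\delta/4$ on at most $k/4$ cells. So there are at least $k/4$ cells $Q$ on which $\max w\ge\delta$ and the mean of $w$ is at most $\delta/4$.

On such a cell, $w$ differs from its linear interpolant by at most $D=\ell^{3/2}\|w''\|_{L^2(Q)}$. The interpolant is nonnegative, so its maximum is at most twice its mean. Thus $\delta\le2(\delta/4+D)+D$, that is, $D\ge\delta/6$. Summing over these cells,

$$\|w''\|_{L^2}^2\ge\frac k4\cdot\frac{\delta^2}{36\,\ell^3}\ge\frac{c\,\delta^2}{\ell^4}\ge c\,\delta .$$

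This proves the theorem. $\square$

Corollaries 2.2 and 4.2 and Theorems 5.2 and 5.3 together prove Theorem 1.1.
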